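# Label Shift without Conditional Invariance: A Sharp Threshold at Fisher Ratio One

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift estimators assume that some representation has the same class-conditional laws in the source and target domains. Shi et al. (2026) make this assumption on a pre-trained latent space and show that the smallest Fisher discriminant eigenvalue controls the conditioning of moment matching there. We remove the invariance assumption. For an arbitrary conditional shift with principal sizes $\tau_1\ge\tau_2\ge\cdots$, we determine the minimax $\ell_1$ error for the $K$ target class proportions, up to factors depending only on that eigenvalue. The answer changes abruptly at the value 1. At or below 1, the error is set by the *largest* distortion, $\min(1,\tau_1)$, and linear discriminant moment matching is optimal. Above 1, for bounded importance weights, it is set by the *average* capped distortion, $K^{-1}\sum_{k\le K}\min(1,\tau_k)$, which can be $K$ times smaller. A polynomial-time estimator attains this rate at every eigenvalue above the threshold, without knowing the directions or sizes of the shift. In particular, an unbounded, label-dependent corruption of $s$ unknown directions costs only $O(s/K)$. We also prove finite-sample and downstream risk bounds.

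## 1. Introduction

### 1.1. Background

Under label shift, class proportions change between domains while the law of the features within each class does not. The second condition is rarely exact, and estimators can degrade badly when it fails (Garg et al., 2023).

Shi et al. (2026) address this with Regularized Discriminative Alignment for Label Shift (RDALS). It projects pre-trained features onto the subspace of Linear Discriminant Analysis (LDA) and matches means there. Their motivation is that a discriminative representation should suppress domain nuisances. Their guarantees, however, assume that the latent class-conditional laws are exactly invariant. This leaves the motivating question open: does separation between classes, which can be measured on the source, protect against an unknown failure of invariance?

### 1.2. Prior Work

**A known invariant representation.** Moment matching (Lipton et al., 2018; Azizzadenesheli et al., 2019) and maximum likelihood (Saerens et al., 2002; Garg et al., 2020) require invariance of the statistic they use. Dussap et al. (2023) and Lecestre (2025) prove robustness to contamination. A change of style or sensor is different, since it can move every observation and make the supports disjoint.

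**An unknown invariant representation.** Gong et al. (2016) and Tachet des Combes et al. (2020) learn a representation together with the class weights. Chen et al. (2022) let a few unknown coordinates shift and prove identifiability under linear independence conditions. Tasche (2023) surveys related assumptions. In a Gaussian model with $s$ spurious dimensions, Wang et al. (2023) recover the invariant subspace from $\lceil s/K\rceil+1$ labeled environments. Their observation that classes can substitute for environments is the closest precedent for our $s/K$ rate.

**Robust estimation.** Our trimming step adapts the filter of Diakonikolas et al. (2016). Removing or shrinking leading singular directions is also used against hidden confounding (Ćevid et al., 2020). Nietert et al. (2024) learn distributions under simultaneous transport perturbations and outliers.

**The gap.** Identifiability results do not settle our question. Even when each class is a single point, a shift along one direction can move one class onto another, so the proportions are not identified. What matters is how much is lost. To our knowledge, neither the optimal loss nor its relation to class separation was known.

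### 1.3. Our Method and Contributions

Our estimator, Spectrally Trimmed Discriminative Alignment (STDA), starts from the LDA scores. It deletes directions in which the target scores are too large to be explained by label shift. It then matches $K$ bounded nonlinear summaries of what remains.

**Contributions.**

(i) *A sharp threshold.* We find the minimax error for every shift spectrum and every bound on the importance weights, on both sides of Fisher ratio 1 (Theorem 4.1). No direction needs to be invariant, and the source needs only second moments.

(ii) *An efficient estimator.* STDA attains the rate above the threshold. Its leading sampling error is free of the feature dimension, it tolerates outliers, and it yields a downstream risk bound (Theorems 4.2 and 4.4).

(iii) *An exact constant.* For shifts confined to an unknown subspace, we find the sharp constant in the bound on the remaining ambiguity (Theorem 4.3).

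## 2. Preliminaries

### 2.1. Basic setting

A fixed feature extractor maps inputs to $\mathbb R^d$. In the source, class $j\in[K]$ has feature law $P_j$, with mean $\mu_j$ and covariance $\Sigma_j$. We weight the source classes equally, which is always possible because source labels are observed. Thus under $P$ the label $Y$ is uniform and $Z\mid Y\sim P_Y$. Put

$$\bar\mu=\frac1K\sum_j\mu_j,\qquad M=[\mu_j-\bar\mu]_{j\le K},\qquad S_B=\frac{MM^\top}K,\qquad S_W=\frac1K\sum_j\Sigma_j .$$

Redundant coordinates are deleted, so that $S_T=S_B+S_W$ is invertible. We write $e_j$ for the standard basis vectors, $\Delta^{K-1}$ for the probability simplex, and $C$ for absolute constants.

### 2.2. The Fisher Ratio

The *Fisher ratio* $\lambda_F$ is the $(K-1)$-th largest eigenvalue of $S_W^{-1}S_B$. It is the optimal value in Theorem 4.1 of Shi et al. (2026). Equivalently, $\lambda_F/(1+\lambda_F)$ is the $(K-1)$-th largest eigenvalue of $S_T^{-1}S_B$, and this defines $\lambda_F$ when $S_W$ is singular. The condition $\lambda_F>1$ says that between-class scatter exceeds within-class scatter in each of the $K-1$ discriminant directions.

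### 2.3. Arbitrary Conditional Shift

A target observation is $Z+\xi$, where $Y\sim q$ and $Z\mid Y\sim P_Y$. The displacement $\xi$ may depend on $Z$, on $Y$ and on further randomness. Any target class-conditional laws can be written this way, by coupling them with the $P_j$. Latent conditional invariance is the case $\xi=0$.

**Definition 2.1** (Shift spectrum). Let $\infty\ge\tau_1\ge\dots\ge\tau_K\ge0$. A square-integrable displacement has *spectrum at most $\tau$* if, for each $k\le K$, the $k$-th largest eigenvalue of $S_T^{-1}\mathbb E[\xi\xi^\top]$ is at most $\tau_k^2$. Missing eigenvalues count as zero.

So $\tau_k$ measures the shift along its $k$-th principal direction, in units of source standard deviations.

**Definition 2.2** (Minimax error). Let

$$\mathcal E(\lambda,B,\tau)=\inf_{\hat q}\ \sup\ \mathbb E\|\hat q-q\|_1 .$$

The supremum is over all dimensions $d$, all sources with $\lambda_F\ge\lambda$, all $q$ with $\max_jq_j\le B/K$, and all displacements with spectrum at most $\tau$. The estimator may be randomized. It is given $P_1,\dots,P_K$ and the law of $Z+\xi$ exactly.

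Here $B$ bounds the importance weights $Kq_j$. The rate above the threshold will be

$$\Psi_B(\tau)=\max\Big\{\frac1K\sum_{k=1}^K\min\big(w_k,\sqrt{w_k}\,\tau_k\big):\ 0\le w_k\le B,\ \ \frac1K\sum_kw_k\le1\Big\},\tag{1}$$

where terms with $w_k=0$ are zero. With $\bar\tau=K^{-1}\sum_k\min(1,\tau_k)$, we have $\bar\tau\le\Psi_B(\tau)\le\min(1,B\bar\tau)$.

## 3. Spectrally Trimmed Discriminative Alignment

The method takes a lower bound $\lambda>1$ on the Fisher ratio and the weight bound $B$. Set

$$\beta=\frac BK,\qquad \gamma=\frac{\lambda-1}{10(\lambda+1)},\qquad\text{so that}\qquad \frac1{1+\lambda}=\frac12-5\gamma .$$

The source sample has two independent parts $S_1,S_2$. Each has a fixed number of draws from every class, at least $N$. Let $\hat{\mathbb E}_{i,j}$ be the average over class $j$ in $S_i$, and let $\hat{\mathbb E}_i=K^{-1}\sum_j\hat{\mathbb E}_{i,j}$. The unlabeled target sample is $Z_i+\xi_i$, $i\le n$, where the pairs $(Z_i,Y_i)$ are i.i.d. and independent of the source.

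### 3.1. Discriminant Scores

Let $\hat h:\mathbb R^d\to\mathbb R^K$ be an affine map minimizing $\hat{\mathbb E}_1\|\hat h(Z)-e_Y\|_2^2$, and let $\hat H$ be its linear part. This is the regression form of LDA (Hastie et al., 1994). The target scores are $x_i=\hat h(Z_i+\xi_i)$.

### 3.2. Trimming the Target

Without displacement, the second moment of the target scores is $O(\beta)$ in every direction. A much larger value indicates either a shifted direction or outlying points. The following loop trades off deleting directions against deleting points.

Start with weights $u_i=1$, and repeat these steps.

1. Let $(\omega_l,v_l)$, $l\le m$, be the eigenpairs of $n^{-1}\sum_iu_ix_ix_i^\top$ with $\omega_l>64\beta$.
2. Record the projector $\Pi=\sum_lv_lv_l^\top$ and the cost $n^{-1}\sum_i(1-u_i)+\beta m$. Stop if $m=0$.
3. Put $\mathrm{lev}_i=\sum_l(v_l^\top x_i)^2/\omega_l$. Multiply each $u_i$ by $1-\mathrm{lev}_i/\max_{j:u_j>0}\mathrm{lev}_j$.

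Each update sets a new weight to zero, so there are at most $n$ updates. Take the recorded $\Pi$ of least cost, and set $\tilde x_i=x_i-\Pi x_i$.

### 3.3. Summary Functions

For $x\in\mathbb R^K$, let $c_j=c_j(x)$ be its $j$-th coordinate clipped to $[0,1]$. Define

$$L_{yj}=\hat{\mathbb E}_{2,y}\big(c_j(\hat h(Z))-\mathbf 1\{j=y\}\big)^2,\qquad \theta=\tfrac12-2\gamma,\qquad a=\big\lfloor(\mathrm{Id}-L/\theta)^{-1}\mathbf 1\big\rfloor ,$$

with the floor taken coordinatewise. If a column sum of $L$ exceeds $\theta-\gamma$, the method instead stops and returns the uniform distribution. The summary functions are

$$g_k(x)=\Big(\frac12-(1-c_k)^2-\max_{j\ne k}\ \min\Big\{\frac{a_j}{a_k},\frac1\gamma\Big\}\,c_j^2\Big)_+,\qquad k\in[K].\tag{2}$$

Each $g_k$ is a bump around $e_k$. The weights $a$ are needed because $\lambda_F$ controls only the pooled scatter, so individual classes may be very noisy.

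### 3.4. Estimation of Label Proportions

Let $\hat A_{ky}=\hat{\mathbb E}_{2,y}\,g_k(\hat h(Z))$ and $\hat b=n^{-1}\sum_ig(\tilde x_i)$. Solve the linear program

$$\hat q\in\arg\min_{p\in\Delta^{K-1}}\|\hat Ap-\hat b\|_1.\tag{3}$$

### 3.5. Weighted Empirical Risk Minimization

Given a class $\mathcal F$ of predictors on score vectors and a loss $\ell$, let $\hat f$ minimize

$$\hat{\mathcal R}_{\hat q}(f)=\sum_j\hat q_j\,\hat{\mathbb E}_{2,j}\,\ell(f(\hat h(Z)),j).$$

> **Algorithm 1** (STDA). *Input:* $S_1$, $S_2$, the target features, $\lambda$, $B$.
> 1. Fit the scores $\hat h$ on $S_1$.
> 2. Trim the target scores to obtain $\tilde x_1,\dots,\tilde x_n$.
> 3. Compute $a$ and $\hat A$ on $S_2$, and solve (3) for $\hat q$.
> 4. Fit $\hat f$, and predict $\hat f(\tilde x_i)$ for target point $i$.

Steps 1–3 take polynomial time and use no information about the displacement.

## 4. Theoretical results

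We first state the threshold, then the finite-sample guarantee, and then two further results. All proofs are in Appendix A.

### 4.1. The Threshold

**Theorem 4.1.** *Let $K$ be even, let $2\le B\le K$, and let $\tau$ be any spectrum.*

*(a) If $0<\lambda\le1$, then*

$$\tfrac16\min(1,\tau_1)\ \le\ \mathcal E(\lambda,B,\tau)\ \le\ 2\sqrt{1+1/\lambda}\,\min(1,\tau_1).$$

*LDA moment matching attains the upper bound. If $\tau_1\ge1$, then $\mathcal E\ge1$.*

*(b) If $\lambda>1$, then*

$$\frac{\Psi_B(\tau)}{6(1+\lambda)}\ \le\ \mathcal E(\lambda,B,\tau)\ \le\ C\Big(\frac{\lambda+1}{\lambda-1}\Big)^2\Psi_B(\tau).$$

*STDA attains the upper bound as the sample sizes grow.*

*(c) For every source, an estimator that sees the target only through its feature mean has worst-case error at least $\frac12\min(1,\tau_1)$.*

Evenness of $K$ is used only in the lower bounds. Part (c) applies to RDALS, however well separated the classes are. Together, the three parts show that LDA mean matching has the optimal order of robustness, uniformly in $K$ and $\tau$, exactly when $\lambda\le1$.

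The value 1 arises as follows. When $\lambda_F>1$, a linear fit explains more than half of the second moment of every class indicator. Damage to a few directions leaves this true for most classes. Two different classes cannot both hold more than half of the posterior at the same point, so most classes cannot be imitated by others.

### 4.2. Finite-Sample Error

Let $\mathcal G$ be the event that

$$|\hat{\mathbb E}_iF^2-\mathbb E_PF^2|\le\gamma\,\mathbb E_PF^2\qquad\text{for } i=1,2\text{ and all }F(z,y)=v^\top z+f_y .$$

For every source, $\Pr(\mathcal G)\to1$ as $N\to\infty$. If $(Z-\mu_Y)^\top S_W^{-1}(Z-\mu_Y)\le\Lambda$ almost surely, as under Assumption B.1 of Shi et al. (2026), then $\Pr(\mathcal G)\ge1-\delta$ once

$$KN\ge3\gamma^{-2}(\Lambda+K)\log\big(4(d+K)/\delta\big).\tag{4}$$

**Theorem 4.2.** *Let $\lambda_F\ge\lambda>1$, $\max_jq_j\le B/K$ and $0<\delta<1/2$. With probability at least $\Pr(\mathcal G)-\delta$, the following holds simultaneously for all displacements $\xi_1,\dots,\xi_n$ and all sets $I_1\subseteq[n]$.*

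*Let $\hat\tau_1^2\ge\dots\ge\hat\tau_K^2$ be the eigenvalues of $\frac Kn\sum_{i\in I_1}\hat H\xi_i\xi_i^\top\hat H^\top$, and put*

$$\Xi=\Psi_B(\hat\tau)+\frac{n-|I_1|}n+\frac{K\log(K/\delta)}n .$$

*Then*

$$\|\hat q-q\|_1\le\frac{C\,\Xi}{\gamma^2}+\frac C\gamma\sqrt{\Big(K\log\frac1\gamma+\log\frac1\delta\Big)\Big(\frac1n+\frac{\|q\|_2^2}N\Big)} .$$

*If the displacements are i.i.d., independent of the source, with spectrum at most $\tau$, and $I_1=[n]$, then $\mathbb E[\Psi_B(\hat\tau)\mid S_1,S_2]\le2\Psi_B(\tau)$ on $\mathcal G$.*

In the first statement, an adversary may choose the displacements after seeing all the data. Points outside $I_1$ are arbitrary outliers. The term $\sqrt{K/n}$ is the usual cost of estimating a multinomial distribution, and it would remain if the target labels were visible.

### 4.3. An Unknown Invariant Subspace

Suppose that $\xi$ lies in an unknown subspace of dimension $s$, with no bound on its size. Then $\Psi_B\le sB/K$. In this case the ambiguity has an exact constant.

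**Theorem 4.3.** *Let $\lambda_F\ge\lambda>1$. Suppose that $q$ and $q'$, both with weights at most $B$, produce the same target feature law. Suppose that each does so with a displacement confined to some subspace of dimension at most $s$. Then*

$$\|q-q'\|_1\le\frac{2\lambda}{\lambda-1}\max_{|J|\le2s}\sum_{j\in J}|q_j-q_j'|\le\frac{4\lambda}{\lambda-1}\cdot\frac{sB}K .$$

*For every $\lambda>1$, $s\ge1$ and $B\ge2$, no constant smaller than $4\lambda/(\lambda-1)$ works for all $K$.*

In particular, the upper constant in Theorem 4.1(b) must diverge as $\lambda\downarrow1$.

### 4.4. Generalization Bound

Define

$$D(x,x')=\max_j|c_j(x)^2-c_j(x')^2|.$$

Let $\mathcal R_q(f)=\sum_jq_j\mathbb E_{P_j}\ell(f(\hat h(Z)),j)$. This is the target risk that $f$ would have if invariance held exactly. Let

$$U_S=\sup_{f\in\mathcal F}|\hat{\mathcal R}_q(f)-\mathcal R_q(f)|,\qquad U_T=\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\ell(f(\hat h(Z_i)),Y_i)-\mathcal R_q(f)\Big|.$$

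These are ordinary uniform deviations, controlled by Rademacher complexity. They do not involve the displacements.

**Theorem 4.4.** *Let $0\le\ell\le1$. Suppose that $|\ell(f(x),y)-\ell(f(x'),y)|\le\Omega(D(x,x'))$ for all $f\in\mathcal F$, where $\Omega$ is concave and nondecreasing. On the event of Theorem 4.2,*

$$\frac1n\sum_i\ell(\hat f(\tilde x_i),Y_i)\le\inf_{f\in\mathcal F}\mathcal R_q(f)+\|\hat q-q\|_1+\Omega(C\,\Xi)+2U_S+U_T .$$

For example, take the rules $\arg\max_j\alpha_jc_j^2$ with $\alpha\in[0,1]^K$, and the ramp loss of margin $t$. Then $\Omega(u)=2u/t$, and the left side bounds the misclassification rate on the shifted sample.

## 5. Examples

The table gives the order of the minimax error for fixed $B$ and $\lambda$, with $0<t\le1$ and $1\le s\le K$. The entries follow from Theorem 4.1. We report no experiments.

| Shift | $\lambda\le1$ | $\lambda>1$ |
|---|---|---|
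| One unknown direction, size $t$ | $t$ | $t/K$ |
| $s$ unknown directions, unbounded size | $1$ | $s/K$ |
| $\tau_k=t/k$ | $t$ | $t\log K/K$ |
| $\tau_k=t/\sqrt k$ | $t$ | $t/\sqrt K$ |
| $\tau_k=t$ | $t$ | $t$ |

Mean matching has the error in the middle column at every Fisher ratio. In the third and fourth rows every discriminant direction may be shifted, yet the optimal error above the threshold vanishes as the number of classes grows.

The condition $\lambda_F>1$ is demanding. For regular simplex means and isotropic noise, it requires pairwise distances above $\sqrt{2K}$ standard deviations. The proof of Theorem 4.2 uses only a weaker consequence: each class indicator has least-squares error at most $1/((1+\lambda)K)$. Both conditions concern the source alone.

## 6. Conclusions

Class separation can replace conditional invariance, and the separation required is exactly a Fisher ratio above 1. Beyond that value, label shift estimation pays for the average distortion of the discriminant directions rather than the largest.

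The result has three limits. First, it is a worst-case statement, and particular sources below the threshold may be easier. Second, our bound charges for zero-mean noise, which does not bias mean matching. Third, the dependence on $\lambda$ is not fully determined. Near the threshold, our efficient bound grows as $(\lambda-1)^{-2}$, while Theorem 4.3 forces only $(\lambda-1)^{-1}$.

## A. Technical Proofs

Sections A.2 and A.3 contain the two main steps: the moment system is well conditioned in $\ell_1$, and trimming nearly restores the undisplaced scores. Section A.4 combines them. The remaining sections prove the other theorems. Throughout, $\kappa=1/(1+\lambda)$.

### A.1. Tools

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in two forms. Let $X$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$. Then

$$\Pr(\|X\|\ge u)\le p\,(e\|\mathbb EX\|/u)^{u/R}\qquad\text{for }u\ge e\|\mathbb EX\|,\tag{5}$$

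$$\Pr(\|X-\mathrm{Id}\|>\gamma)\le2p\,e^{-\gamma^2/(3R)}\qquad\text{if }\mathbb EX=\mathrm{Id},\ \gamma\le1.\tag{6}$$

The vector $\zeta=(S_W^{-1/2}(Z-\mu_Y),\sqrt K e_Y)$ has identity second moment under $P$, and every $F$ in the definition of $\mathcal G$ is linear in $\zeta$. Under the leverage bound, $\|\zeta\|^2\le\Lambda+K$. Applying (6) to both splits with $R=(\Lambda+K)/(KN)$ proves (4). Without that bound, $\Pr(\mathcal G)\to1$ by the law of large numbers on this finite-dimensional space of functions.

Define the population scores and the matrix $T$ by

$$h(z)=\mathbf 1/K+H(z-\bar\mu),\qquad H=M^\top S_T^{-1}/K,\qquad T=HM .$$

**Lemma A.1.** *We have $\lambda_F\ge\lambda$ if and only if, for every $f\in\mathbb R^K$, some affine $\varphi$ satisfies*

$$\mathbb E_P(\varphi(Z)-f_Y)^2\le\kappa\|f\|_2^2/K.$$

*In that case $\varphi=f^\top h$ works, and $T\succeq(1-\kappa)\mathrm{Id}$ on $\mathbf 1^\perp$.*

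*Proof.* The best affine predictor of $f_Y$ is $f^\top h(Z)$. Constants are predicted exactly. For $f\perp\mathbf 1$ the residual is $f^\top(\mathrm{Id}-T)f/K$. Finally, $T\mathbf 1=0$, and $T$ has the same nonzero eigenvalues as $S_T^{-1}S_B$. ∎

### A.2. Conditioning of the Moment System

For $y\in[K]$, put

$$F_y(x)=\frac12-(1-c_y)^2-\sum_{j\ne y}\frac{a_j}{a_y}c_j^2 .$$

**Lemma A.2.** *For any positive weights $a$, the following hold.*

*(a) At each $x$, at most one $g_k(x)$ is nonzero, and it is at most $1/2$.*

*(b) $g_y-\sum_{k\ne y}g_k\ge F_y-\gamma$ for every $y$.*

*(c) $\|g(x)-g(x')\|_1\le4D(x,x')/\gamma$.*

*Proof.* For $t>0$ we have $tv^2+u^2/t\ge2uv$. Hence

$$\Big[\tfrac12-(1-u)^2-tv^2\Big]+\Big[\tfrac12-(1-v)^2-u^2/t\Big]\le-(u+v-1)^2\le0.\tag{7}$$

Write $r_{jk}=\min(a_j/a_k,1/\gamma)$, and recall that $1/\gamma>10$. If $g_k>0$, then $c_k>1-1/\sqrt2$. In particular $c_k>2/7$ and $c_k^2>1/12$.

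(a) Suppose that $g_k>0$ and $g_j>0$ with $j\neq k$. Then $r_{jk}c_j^2<1/2$, so $r_{jk}<6$. Likewise $r_{kj}<6$. Neither ratio is capped, so $r_{jk}r_{kj}=1$. Now (7) gives $g_k+g_j\le0$, a contradiction.

(b) If $g_k=0$ for all $k\ne y$, use $g_y\ge F_y$. Otherwise the left side equals $-g_k$ for a single $k\ne y$. Put $t=r_{yk}$, so that $1/t\le a_k/a_y+\gamma$. Then

$$g_k\le\tfrac12-(1-c_k)^2-tc_y^2,\qquad F_y\le\tfrac12-(1-c_y)^2-c_k^2/t+\gamma .$$

By (7), $g_k+F_y\le\gamma$.

(c) At most two indices $k$ contribute. For each of them $c_k+c_k'>2/7$, so

$$|(1-c_k)^2-(1-c_k')^2|\le2|c_k-c_k'|\le7D .$$

The maximum in (2) changes by at most $D/\gamma$. The total is at most $2(7+1/\gamma)D\le4D/\gamma$. ∎

**Lemma A.3.** *Let $\lambda_F\ge\lambda>1$. On $\mathcal G$, the following hold.*

*(a) $\mathbb E_P[\hat h\hat h^\top]\preceq\frac{10}{9K}\mathrm{Id}$.*

*(b) The method does not stop early, and $a$ belongs to a fixed set of at most $(e/(2\gamma))^K$ positive integer vectors.*

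*(c) $\|\hat Av\|_1\ge\gamma\|v\|_1$ for all $v\in\mathbb R^K$.*

*Proof.* (a) The function $f^\top\hat h$ is an orthogonal projection of $f_Y$ under $\hat{\mathbb E}_1$. Therefore

$$(1-\gamma)\,\mathbb E_P(f^\top\hat h)^2\le\hat{\mathbb E}_1(f^\top\hat h)^2\le\|f\|_2^2/K .$$

(b) Clipping does not increase the squared error. Use $\mathcal G$ to pass from $\hat{\mathbb E}_2$ to $\mathbb E_P$ and then to $\hat{\mathbb E}_1$. Replace $\hat h_j$ by $h_j$, using the optimality of $\hat h_j$, and return to $\mathbb E_P$. With Lemma A.1, this gives

$$\sum_yL_{yj}\le\frac{(1+\gamma)^2}{1-\gamma}\,K\,\mathbb E_P(h_j-\mathbf 1\{Y=j\})^2\le(1+4\gamma)\kappa\le\theta-\gamma .$$

Thus $a^\circ=\sum_{t\ge0}(L/\theta)^t\mathbf 1$ converges. It satisfies $a^\circ\ge\mathbf 1$ and $\|a^\circ\|_1\le K\theta/\gamma\le K/(2\gamma)$. The number of positive integer vectors with this bound on their sum is $\binom{\lfloor K/(2\gamma)\rfloor}K\le(e/(2\gamma))^K$.

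(c) Since $a=\lfloor a^\circ\rfloor$, we have, coordinatewise,

$$La\le La^\circ=\theta(a^\circ-\mathbf 1)\le\theta a.$$

Hence $\hat{\mathbb E}_{2,y}F_y(\hat h(Z))=\frac12-(La)_y/a_y\ge2\gamma$. Lemma A.2(b) now gives $\hat A_{yy}-\sum_{k\ne y}\hat A_{ky}\ge\gamma$. The entries of $\hat A$ are nonnegative, so

$$\|\hat Av\|_1\ge\sum_k\Big(\hat A_{kk}|v_k|-\sum_{y\ne k}\hat A_{ky}|v_y|\Big)\ge\gamma\|v\|_1.\qquad∎$$

### A.3. Trimming Restores the Scores

**Lemma A.4.** *Let $x_i,x_i^0\in\mathbb R^K$ for $i\le n$, and let $I\subseteq[n]$ have size at least $(1-\varepsilon)n$. Suppose that*

- *$n^{-1}\sum_{i\in I}x_i^0x_i^{0\top}\preceq9\beta\,\mathrm{Id}$, and*
- *the $k$-th singular value of $n^{-1/2}[x_i-x_i^0]_{i\in I}$ is at most $\sigma_k=\hat\tau_k/\sqrt K$, where $\hat\tau$ is nonincreasing.*

*Then*

$$\frac1n\sum_{i=1}^nD(\tilde x_i,x_i^0)\le C\big(\varepsilon+\Psi_B(\hat\tau)\big).$$

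*Proof.* Write $\Psi=\Psi_B(\hat\tau)$. Substituting $t=w/K$ in (1) gives

$$\Psi=\max\Big\{\sum_k\min(t_k,\sqrt{t_k}\,\sigma_k):\ 0\le t_k\le\beta,\ \sum_kt_k\le1\Big\}.\tag{8}$$

Since $D\le1$, we may assume $\Psi<1$. Let $r=\#\{k:\sigma_k^2>\beta\}$. Take $t_k=\min(\beta,\sigma_k^2)$, scaled down if its sum exceeds 1. Each term of (8) then equals $t_k$. As $\Psi<1$, no scaling was needed, and

$$r\beta+\sum_{k>r}\sigma_k^2\le\Psi.\tag{9}$$

*Step 1: some iterate has low cost.* Fix an iterate. Let $\Gamma=n^{-1}\sum_{i\in I}u_ix_ix_i^\top$ and $W=[v_l/\sqrt{\omega_l}]_{l\le m}$. By Weyl's inequality for singular values, the $(r+1)$-th eigenvalue of $\Gamma$ is at most $(3\sqrt\beta+\sqrt\beta)^2=16\beta$.

We have $W^\top\Gamma W\preceq\mathrm{Id}$ and $\|W\|^2\le1/(64\beta)$. So at most $r$ eigenvalues of $W^\top\Gamma W$ exceed $1/4$. Taking traces,

$$\frac1n\sum_{i\in I}u_i\,\mathrm{lev}_i\le r+\frac m4,\qquad\text{whereas}\qquad\frac1n\sum_{i\le n}u_i\,\mathrm{lev}_i=m .$$

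Whenever $m>4r$, the update therefore removes no more weight from $I$ than from its complement. The loop ends with $m=0$, so there is a first iterate with $m\le4r$. Its cost is at most $2\varepsilon+4r\beta$. Hence the selected iterate satisfies

$$\frac1n\sum_i(1-u_i)+\beta m\le2\varepsilon+4\Psi.\tag{10}$$

*Step 2: the remaining displacement.* For the selected iterate, let $\tilde X$, $X^0$ and $E$ have columns $\tilde x_i$, $x_i^0$ and $x_i-x_i^0$ for $i\in I$, each multiplied by $\sqrt{u_i/n}$. Then $\|\tilde X\|\le8\sqrt\beta$ and $\|X^0\|\le3\sqrt\beta$. Also

$$\tilde X-X^0=(\mathrm{Id}-\Pi)E-\Pi X^0,$$

and the last term has rank at most $m$. So every singular value of $\tilde X-X^0$ is at most $11\sqrt\beta$, and the $(m+k)$-th is at most $\sigma_k$.

*Step 3: duality.* For $i\in I$, let $j(i)$ attain the maximum in $D(\tilde x_i,x_i^0)$. Define a matrix $V$ with at most one nonzero entry per column,

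$$V_{j(i),i}=\pm\sqrt{u_i/n}\,\big(c_{j(i)}(\tilde x_i)+c_{j(i)}(x_i^0)\big),$$

where the sign is that of $(\tilde x_i-x_i^0)_{j(i)}$. Clipping is 1-Lipschitz, so

$$\frac1n\sum_{i\in I}u_iD(\tilde x_i,x_i^0)\le\langle V,\tilde X-X^0\rangle .$$

The rows of $V$ have disjoint supports, so its singular values are its row norms. Clipping does not increase absolute values, so each row norm is at most $\|\tilde X\|+\|X^0\|\le11\sqrt\beta$. Clipped values are at most 1, so $\|V\|_F\le2$. The ordered singular values of $V$ are thus $11\sqrt{t_k}$ for some $t$ feasible in (8).

Von Neumann's trace inequality and Step 2 give

$$\langle V,\tilde X-X^0\rangle\le121\beta(m+r)+11\sum_{k>r}\sqrt{t_k}\,\sigma_k .$$

We have $\sqrt{t_k}\,\sigma_k\le\min(t_k,\sqrt{t_k}\,\sigma_k)+\sigma_k^2$. By (8) and (9), the last sum is at most $2\Psi$.

Finally, restoring the points outside $I$ and the removed weights adds at most $\varepsilon+n^{-1}\sum_i(1-u_i)$. The claim follows from (9) and (10). ∎

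### A.4. Proof of Theorem 4.2

Let $x_i^0=\hat h(Z_i)$ and $\iota=\log(4K/\delta)$.

*The undisplaced scores.* Condition on a source sample in $\mathcal G$. By Lemma A.3(a) and $q_j\le\beta$,

$$\mathbb E\,x_i^0x_i^{0\top}\preceq\tfrac{10}9\beta\,\mathrm{Id}.$$

Let $I_0=\{i:\|x_i^0\|_2^2\le\beta n/\iota\}$. By Markov's inequality, $\mathbb E|I_0^c|\le\frac{10}9K\iota$. Apply (5) twice, noting that $10e/81<1/e$. With probability at least $1-\delta/2$,

$$|I_0^c|\le9K\iota,\qquad\frac1n\sum_{i\in I_0}x_i^0x_i^{0\top}\preceq9\beta\,\mathrm{Id} .$$

This event does not involve the displacements. Lemma A.4 with $I=I_0\cap I_1$ now gives

$$\frac1n\sum_iD(\tilde x_i,x_i^0)\le C\,\Xi.\tag{11}$$

Put $b^0=n^{-1}\sum_ig(x_i^0)$. By Lemma A.2(c), $\|\hat b-b^0\|_1\le C\,\Xi/\gamma$.

*Sampling error.* Let $A_{ky}=\mathbb E_{P_y}g_k(\hat h(Z))$. For each sign vector $\chi\in\{\pm1\}^K$, Lemma A.2(a) gives $|\chi^\top g|\le1/2$. Apply Hoeffding's inequality conditionally on the source, with a union bound over $\chi$. With probability at least $1-\delta/4$,

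$$\|b^0-Aq\|_1\le\sqrt{\frac{K\log2+\log(4/\delta)}{2n}} .$$

For the source error, condition on $S_1$ only. Take a union bound over $\chi$ and the fixed set in Lemma A.3(b), which together have at most $(e/\gamma)^K$ elements. With probability at least $1-\delta/4$, for every $a$ in that set,

$$\|(\hat A-A)q\|_1\le\|q\|_2\sqrt{\frac{K\log(e/\gamma)+\log(4/\delta)}{2N}} .$$

Lemma A.3(c) and the optimality of $\hat q$ give $\gamma\|\hat q-q\|_1\le2\|\hat Aq-\hat b\|_1$. Adding the three errors proves the main bound.

*The expected spectrum.* View (8) as a function $\psi$ of $(\sigma_1^2,\dots,\sigma_K^2)$. It is symmetric and nondecreasing. It is also concave, being a partial maximum of a jointly concave function over a convex set.

Let $\hat\Gamma=n^{-1}\sum_i\hat H\xi_i\xi_i^\top\hat H^\top$. Condition on the source, and work in an eigenbasis of $\mathbb E\hat\Gamma$. By Schur's theorem, the diagonal of $\hat\Gamma$ is a convex combination of permutations of its eigenvalues. Hence

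$$\mathbb E\,\psi(\mathrm{eig}\,\hat\Gamma)\le\mathbb E\,\psi(\mathrm{diag}\,\hat\Gamma)\le\psi(\mathrm{eig}\,\mathbb E\hat\Gamma).$$

Lemma A.3(a) implies $\|\hat HS_T^{1/2}\|^2\le10/(9K)$. So the $k$-th eigenvalue of $\mathbb E\hat\Gamma$ is at most $10\tau_k^2/(9K)$. Since $\Psi_B(2\tau)\le2\Psi_B(\tau)$, the last claim follows. ∎

### A.5. Proof of Theorem 4.1

*Upper bound in (b).* An estimator given the laws can simulate arbitrarily large samples and run STDA. Apply Theorem 4.2, let $N,n\to\infty$, and then let $\delta\to0$.

*Upper bound in (a).* We have $\mathbb Eh(Z+\xi)=\mathbf 1/K+Tq+H\,\mathbb E\xi$. The solution $\check q$ of the LDA moment equations with $\sum_j\check q_j=1$ therefore satisfies $\check q-q=T^+H\,\mathbb E\xi$, where $T^+$ is the pseudoinverse. Since $HS_TH^\top=T/K$ and $\|S_T^{-1/2}\mathbb E\xi\|_2\le\tau_1$, Lemma A.1 gives

$$\|\check q-q\|_1\le\sqrt K\,\|\check q-q\|_2\le\tau_1/\sqrt{1-\kappa}.$$

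Projecting onto the simplex in $\ell_1$ at most doubles this error and makes it at most 2.

For the lower bounds we use two-point comparisons. If $q$ and $q'$ give an estimator the same input, its worst-case error is at least $\frac12\|q-q'\|_1$.

*Part (c).* Let $q$ be uniform and $t=\min(1,\tau_1)$. Let $q_j'=(1\pm t)/K$, with half the signs positive. The constant displacement $\xi=M(q'-q)$ has rank one, and

$$\xi^\top S_T^{-1}\xi=K(q'-q)^\top T(q'-q)\le t^2,$$

because $T\preceq\mathrm{Id}$. With this displacement, $q$ has the same target mean as $q'$ has with none. Also $\|q-q'\|_1=t$.

*A one-dimensional building block.* For $0<\eta\le1/3$, let

$$\nu_\pm=(1-\eta)\delta_{\pm1}+\eta\,\mathrm{Unif}[-1,1],\qquad\nu^t=\tfrac{1+t}2\nu_++\tfrac{1-t}2\nu_- .$$

If $X\sim\nu_\pm$, then $\mathbb E(X\mp1)^2=4\eta/3$ and $\mathbb EX^2=1-2\eta/3\ge7/9$.

Fix $u\in[0,1]$. Move the uniform part of $\nu^0$ by the map $x\mapsto\min(x+2u,1)$. Refill $[-1,-1+2u]$ uniformly with mass $\eta u$ taken from the atom at $-1$. No point moves by more than $2u$, and the result is

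$$\nu^t\quad\text{with}\quad t=\frac{2\eta u}{1-\eta}\in[2\eta u,\,u].\tag{12}$$

*Lower bound in (a).* Take $\eta=1/3$. Split the classes into two equal sides, indexed by $\chi_Y\in\{\pm1\}$. Given $Y$, draw $J$ uniformly from the opposite side and, independently, $X\sim\nu_{\chi_Y}$. Set

$$Z=(e_Y+e_J,\ X).$$

Write $f_y=\alpha+\alpha'\chi_y+f_y^\circ$, where $f^\circ$ sums to zero on each side. The predictor $\varphi=\alpha+\alpha'X+\frac12(f_Y^\circ+f_J^\circ)$ is affine in $Z$. Given the side, $X$, $Y$ and $J$ are independent. Hence

$$\mathbb E_P(\varphi-f_Y)^2=\tfrac49\alpha'^2+\tfrac12\mathbb E_P(f_Y^\circ)^2\le\tfrac12\mathbb E_Pf_Y^2 .$$

By Lemma A.1, $\lambda_F\ge1\ge\lambda$.

The block $e_Y+e_J$ has the same law on both sides. So under $q^t_y=(1+t\chi_y)/K$, that block has a fixed law and is independent of $X\sim\nu^t$. Apply (12) to $X$ with $u=\min(1,\tau_1)/3$. The displacement has rank one. As $X$ is uncorrelated with the first block, its eigenvalue is at most $\frac97(2u)^2\le\tau_1^2$. It turns the feature law of $q^0$ into that of $q^u$, and $\|q^0-q^u\|_1=u$. This proves the lower bound.

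If $\tau_1\ge1$, the displacement that sets $X$ to zero is allowed. It makes $q^1$ and $q^{-1}$ indistinguishable, and they are at distance 2. Hence $\mathcal E\ge1$.

*Lower bound in (b).* Take $\eta=2\kappa/3$, and let $w$ attain the maximum in (1). Let $\mathcal K$ consist of the $K/2$ indices with the largest terms, so that these terms contribute at least $\Psi_B(\tau)/2$.

Label the classes $(k,\pm)$ for $k\in\mathcal K$. In class $(k,\pm)$, let

$$Z=(e_k,\ Xe_k),\qquad X\sim\nu_\pm .$$

For $f_{(k,\pm)}=\alpha_k\pm\alpha_k'$, the linear predictor $\alpha_k+\alpha_k'X$ has squared error at most $\frac43\eta\,\mathbb E_Pf_Y^2\le\kappa\,\mathbb E_Pf_Y^2$. So $\lambda_F\ge\lambda$. Under $P$, the second block is uncorrelated with the first, and its covariance is a multiple of the identity that is at least $\mathrm{Id}/K$.

Choose $\pi_k\in[w_k/K,B/K]$ with $\sum_{k\in\mathcal K}\pi_k=1$. This is possible because $B\ge2$. Let $q_{(k,\pm)}=\pi_k/2$. Within each pair with $\pi_k>0$, apply (12) with

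$$u_k=\tfrac12\min\big(1,\ \tau_k/\sqrt{K\pi_k}\big),$$

and call the resulting parameter $t_k$. The second moment of the displacement is diagonal. Its eigenvalues relative to $S_T$ are at most $4K\pi_ku_k^2\le\tau_k^2$, so its spectrum is at most $\tau$.

The displaced law equals the undisplaced law of $q'_{(k,\pm)}=\pi_k(1\pm t_k)/2$, and these proportions are at most $B/K$. Finally,

$$\|q-q'\|_1=\sum_{k\in\mathcal K}\pi_kt_k\ge\frac\eta K\sum_{k\in\mathcal K}\min(w_k,\sqrt{w_k}\,\tau_k)\ge\frac{\eta\,\Psi_B(\tau)}2 .$$

Thus $\mathcal E\ge\eta\Psi_B(\tau)/4=\Psi_B(\tau)/(6(1+\lambda))$. ∎

### A.6. Proof of Theorem 4.3

*The inequality.* Let $U,U'$ be the two subspaces and $v=q-q'$. As in Chen et al. (2022), we compare the two explanations on the features that neither one changes. Let $\Pi$ be the orthogonal projector onto $H(U+U')$, which has rank at most $2s$. Neither displacement changes $x=(\mathrm{Id}-\Pi)h(Z)$. So $x$ has the same law under $q$ and $q'$.

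Let $\pi_j=P(Y=j\mid x)$. The law of $x$ in class $j$ has density $K\pi_j$ with respect to its law under $P$. Therefore $\sum_jv_j\pi_j=0$ almost surely. It follows that $|v_j|\pi_j\le\frac12\sum_k|v_k|\pi_k$ for each $j$. Multiply by $\pi_j$, sum over $j$, and take expectations. With $\Theta=K\,\mathbb E_P[\pi\pi^\top]$, this gives

$$\sum_j|v_j|\,\Theta_{jj}\le\tfrac12\|v\|_1.\tag{13}$$

If $\Pi f=0$, then $f^\top h(Z)$ is a function of $x$. The conditional expectation $f^\top\pi$ predicts $f_Y$ at least as well. By Lemma A.1, $f^\top\Theta f\ge(1-\kappa)\|f\|_2^2$ for these $f$.

So the positive semidefinite matrix $\Theta$ has at most $2s$ eigenvalues below $1-\kappa$. Hence $\Theta\succeq(1-\kappa)(\mathrm{Id}-\Pi')$ for an orthogonal projector $\Pi'$ of rank at most $2s$. Substituting in (13),

$$\big(\tfrac12-\kappa\big)\|v\|_1\le(1-\kappa)\sum_j|v_j|\,\Pi'_{jj}.$$

The numbers $\Pi'_{jj}$ lie in $[0,1]$ and sum to at most $2s$. Also $(1-\kappa)/(\frac12-\kappa)=2\lambda/(\lambda-1)$ and $|v_j|\le B/K$. This proves both inequalities.

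*Sharpness.* Fix $\alpha\in(0,\kappa)$, a depth $t\ge2$, and an integer $R\ge2$ with $\sqrt\alpha+R^{-1/2}\le\sqrt\kappa$. A *block* has layers $0,\dots,t$, with $R^i$ classes in layer $i$. For a class $y$ in layer $i<t$, let $J$ be uniform on layer $i+1$. Its features are as follows.

- In layer 0 (the root), $Z=e_y+e_J$.
- In layers $1,\dots,t-1$, $Z=e_J$ with probability $\alpha$, and $Z=e_y$ otherwise.
- In layer $t$, $Z=e_y$.

Take $2s$ disjoint blocks. Then double the number of classes by adding isolated classes with $Z=e_y$.

Let $G$ be the indicator that $e_J$ appears in $Z$, and let $G'$ be the indicator that $e_Y$ does not. Then $f^\top Z-f_Y=Gf_J-G'f_Y$. We have $\mathbb E_P[Gf_J^2]\le\mathbb E_Pf_Y^2/R$ and $\mathbb E_P[G'f_Y^2]\le\alpha\,\mathbb E_Pf_Y^2$. Minkowski's inequality and Lemma A.1 give $\lambda_F\ge\lambda$.

On one block, let $v$ spread the signed mass $m_i$ evenly over layer $i$, where

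$$m_0=1,\qquad m_i=-\frac1{1-\alpha}\Big(\frac{-\alpha}{1-\alpha}\Big)^{i-1}\quad(1\le i<t),\qquad m_t=-\alpha m_{t-1}.$$

After the root coordinate is erased, $\sum_jv_jP_j$ vanishes on every layer. In particular $\sum_jv_j=0$. Moreover $\|v\|_\infty=1$, and $\|v\|_1\to1+1/(1-2\alpha)$ as $t\to\infty$.

Let $\bar v$ equal $Bv/K$ on $s$ blocks and $-Bv/K$ on the other $s$. For large $t$ we have $\|\bar v\|_1\le2$, since $K\to\infty$. Let $q$ and $q'$ be the positive and negative parts of $\bar v$, each completed by the same uniform mass on the isolated classes. Both have weights at most $B$.

Each of $q$ and $q'$ gives mass to only $s$ roots. Erasing the root coordinates is therefore an $s$-dimensional displacement in each case, and it produces identical target laws. Finally,

$$\|q-q'\|_1=2\|v\|_1\cdot\frac{sB}K,$$

and $2\|v\|_1\to4\lambda/(\lambda-1)$ as $t\to\infty$ and then $\alpha\uparrow\kappa$. ∎

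### A.7. Proof of Theorem 4.4

By Jensen's inequality and (11), replacing each $\tilde x_i$ by $\hat h(Z_i)$ changes the average loss by at most $\Omega(C\,\Xi)$. The resulting average is at most $\mathcal R_q(\hat f)+U_T$.

Since $0\le\ell\le1$ and $\sum_j(\hat q_j-q_j)=0$, every $f\in\mathcal F$ satisfies

$$|\hat{\mathcal R}_{\hat q}(f)-\mathcal R_q(f)|\le\tfrac12\|\hat q-q\|_1+U_S .$$

As $\hat f$ minimizes $\hat{\mathcal R}_{\hat q}$, it follows that $\mathcal R_q(\hat f)\le\inf_f\mathcal R_q(f)+\|\hat q-q\|_1+2U_S$. ∎
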